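# Approximating MAX SAT within $1-n^{-c}$ is as hard as solving instances with $n^{1+\gamma}$ clauses exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for MAX SAT are known to yield moderately exponential approximation algorithms. We prove a converse. For every $c>0$ there is $\gamma>0$ such that deciding MAX SAT with $n$ variables and $n^{1+\gamma}$ literal occurrences reduces, in polynomial time, to approximating MAX SAT within ratio $1-n^{-c}$ on $n+o(n)$ variables. Hence, for every $a\ge1$, randomized time $O^*(a^n2^{o(n)})$ suffices to achieve ratio $1-n^{-c}$ for some $c>0$ if and only if it suffices to solve instances with $n^{1+\gamma}$ clauses exactly for some $\gamma>0$. Moreover, achieving any such ratio with a base $a<2$ would put SAT with $n^b$ clauses in time $O(a_b^n)$, with $a_b<2$, for every $b$. Clause width is unrestricted throughout.

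## 1 Introduction

MAX SAT is a basic test case for trading running time against approximation ratio. Following work of Dantsin et al. [14] and Hirsch [19], Escoffier, Paschos and Tourniaire [17] gave several such tradeoffs. One of them turns any exact algorithm running in time $O^*(a^n)$, where $n$ is the number of variables, into a $\rho$-approximation running in time $O^*(a^{(2\rho-1)n})$. Faster algorithms for ratios near 1 appear in [2, 9]. In all these results the saving vanishes as $\rho$ tends to 1. It is natural to ask whether this is necessary, that is, whether a good approximation algorithm gives an exact algorithm with the same base.

Recent preprints change where this question should be asked. They refute the Exponential Time Hypothesis [12, 27], and Kundu et al. [22, Theorem 11.1] deduce that MAX SAT is solvable in time subexponential in the number of clauses. By sampling clauses, every *constant* ratio below 1 is then achievable in time $2^{o(n)}$. For each fixed clause width, exact MAX SAT also has a base below 2 [3]. For unrestricted width we know of no algorithm with a base below 2, even for SAT with $n^{1+\gamma}$ clauses. None of our proofs uses these preprints.

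We show that the difficulty of the exact problem returns as soon as the error is $n^{-c}$, however small the constant $c>0$ is.

- A gap $n^{-c}$ can be created in any instance with $n^{1+\gamma}$ literal occurrences by adding only $n^{1-\gamma}$ variables, where $\gamma=\gamma(c)>0$ (Theorem 1).
- Approximation within $1-n^{-c}$ for some $c>0$, and exact solution of instances with $n^{1+\gamma}$ clauses for some $\gamma>0$, admit the same bases for randomized algorithms (Theorem 2).
- If there is a $b$ such that SAT with $n^b$ clauses admits no base below 2, then neither does approximation within $1-n^{-c}$, for any $c>0$ (Theorem 3).

The short PCPs of [7, 15, 18] do not give these results. The closest is that of Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth [7], which has $N^\varepsilon$ queries and length $2^{O(1/\varepsilon)}N$ for circuits of size $N$. We need a proof polynomially *shorter* than the formula, and tests that can be written as clauses with only $o(n)$ more variables. The proofs of Ron-Zewi and Rothblum [29] approach the witness length, but are interactive. Applebaum [5] creates a gap with linearly many variables, under a promise on the number of almost satisfying assignments.

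Our construction follows the outline of [7, 25]: routing, tensor codes with a multiplication property, and the sum-check protocol [24]. Its main new feature is that the encoded assignment is never written down. We design a code whose encoding matrix is a Kronecker product of $2\times2$ matrices. Such matrices are not rigid [1, 4, 16, 21], so each symbol of the encoding can be computed from few original variables and few entries of a short auxiliary string.

Section 2 fixes notation and recalls two simple algorithms. Section 3 constructs the code, and Section 4 uses it to create a gap in systems of equations. Section 5 returns to clauses and proves Theorems 1 and 2. Section 6 proves Theorem 3. Section 7 discusses the limits of the results and treats MIN SAT.

## 2 Preliminaries and notations

An instance $\varphi$ is a multiset of $m$ nonempty clauses over $n$ variables, some of which may be unused. No clause mentions a variable twice. The *width* of $\varphi$ is the size of its largest clause, and its *length* is the number of literal occurrences. We write $\mathrm{opt}(\varphi)$ for the largest number of clauses satisfied by one assignment. A $\rho$-approximation satisfies at least $\rho\,\mathrm{opt}(\varphi)$ clauses.

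Logarithms are binary and $H$ is the binary entropy function. The notation $O^*$ hides factors polynomial in the input size. The notation $\tilde O$ hides polylogarithmic factors, whose degree may depend on fixed parameters such as $c$. An integer is *short* if it has $\tilde O(1)$ bits. Sizes are assumed large enough in terms of the fixed parameters, and randomized algorithms have bounded error.

The passage from exact to approximate solution is a standard sampling argument.

**Algorithm 1.** Given $\varepsilon>0$, draw $\lceil 8(n+3)/\varepsilon^2\rceil$ clauses independently and uniformly. Return an optimal assignment for the sample. ■

**Lemma 1.** *Algorithm 1 achieves ratio $1-\varepsilon$ with probability at least $0.9$.*

*Proof.* By Hoeffding's inequality, the fractions of $\varphi$ and of the sample satisfied by a given assignment differ by more than $\varepsilon/4$ with probability at most $2e^{-n-3}$. With probability at least $0.9$ this happens for no assignment. The loss is then at most $\varepsilon m/2\le\varepsilon\,\mathrm{opt}(\varphi)$. □

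We also need Schuler's method for shortening clauses [30].

**Algorithm 2.** Given $w\ge1$, build a tree of partial assignments, starting from the empty one. At each node, simplify $\varphi$ by deleting false literals and the clauses already satisfied or falsified. For each remaining clause with more than $w$ literals, create a child in which its first $w$ literals are false. The *truncated instance* of a node keeps only the first $w$ literals of each remaining clause. ■

**Lemma 2.** *The tree has at most $m^j$ nodes of depth $j$, each with $n-jw$ free variables. The value $\mathrm{opt}(\varphi)$ is the maximum, over all nodes, of the number of clauses already satisfied plus the optimum of the truncated instance.*

*Proof.* The first claim is immediate. Truncation never makes a false clause true. Conversely, fix an optimal assignment and descend as long as it falsifies the first $w$ literals of some longer clause. At the node where the descent stops, truncation costs this assignment nothing. □

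## 3 Deforming the Boolean cube

The Boolean cube is defined by the equations $z_i^2-z_i=0$. We replace them by $z_i^2-z_i=iX$, where $X$ is a formal variable. A table on the cube is encoded by evaluating its multilinear extension at the deformed points.

### 3.1 Multiplying codewords

Let $s\ge1$, and put
$$Q=\{0,1\}^s,\qquad B=2^s,\qquad K=11s,\qquad A=\mathbb R[X]/(X^K).$$
By listing coefficients, we identify $A^Q$ with $\mathbb R^\Lambda$, where $\Lambda=Q\times\{0,\dots,K-1\}$.

Let $\zeta_i$ be the power series with zero constant term that satisfies $\zeta_i^2-\zeta_i=iX$. Its coefficient of $X^j$ is $(-i)^j$ times a Catalan number, hence an integer of absolute value at most $(4i)^j$. For $\sigma\in Q$, let $p_\sigma$ be the point whose $i$-th coordinate is $\zeta_i$ if $\sigma_i=0$, and $1-\zeta_i$ otherwise.

For $y\in A^Q$, let $\hat y$ be the multilinear polynomial that agrees with $y$ on $Q$, and put $(Ey)(\sigma)=\hat y(p_\sigma)$. Then $E=E_1\otimes\cdots\otimes E_s$, where

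$$E_i=\begin{pmatrix}1-\zeta_i&\zeta_i\\ \zeta_i&1-\zeta_i\end{pmatrix}
=\begin{pmatrix}1&0\\ \frac{\zeta_i}{1-\zeta_i}&1\end{pmatrix}
\begin{pmatrix}1-\zeta_i&\zeta_i\\ 0&\frac{1-2\zeta_i}{1-\zeta_i}\end{pmatrix}.\tag{1}$$

The inverses of $1-\zeta_i$ and $1-2\zeta_i$ in $A$ are geometric sums of $K$ terms. So $E$, $E^{-1}$ and the Kronecker products of the triangular factors in (1) have integer coefficients of $s^{O(1)}$ bits. Also, $E$ is the identity modulo $X$, and it commutes with flipping any coordinate of $\sigma$.

Let $\mathcal C_e\subseteq\mathbb R^\Lambda$ be the space of all words $Ey$ such that the entries of $y$ have degree at most $e$ in $X$. These spaces increase with $e$. Put $\delta_0=1/(2K)$.

**Lemma 3.**

i) *The pointwise product, in $A^Q$, of a word of $\mathcal C_e$ and a word of $\mathcal C_{e'}$ lies in $\mathcal C_{e+e'+s}$.*

ii) *$\mathcal C_e$ is defined by at most $|\Lambda|$ linear equations with short integer coefficients.*

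iii) *Every nonzero word of $\mathcal C_{5s}$ is nonzero on at least a fraction $\delta_0$ of $\Lambda$.*

*Proof.* For i), multiply the two multilinear polynomials and replace each $z_i^2$ by $z_i+iX$. This preserves the values at all $p_\sigma$ and raises the degree in $X$ by at most $s$.

For ii), a word $W$ lies in $\mathcal C_e$ exactly when the coefficients of degree above $e$ in $E^{-1}W$ vanish.

For iii), put $u_i=1-2\zeta_i$, so that $u_i^2=1+4iX$. Before reduction modulo $X^K$, the entries of a nonzero word of $\mathcal C_{5s}$ are power series
$$F_\sigma=\sum_{S\subseteq\{1,\dots,s\}}g_S(X)\prod_{i\in S}(-1)^{\sigma_i}u_i,$$
where the polynomials $g_S$ have degree at most $5s$ and are not all zero. No nonempty product of distinct polynomials $1+4iX$ is a square in $\mathbb R(X)$. By the standard theorem on multiquadratic extensions, the products $\prod_{i\in S}u_i$ are therefore linearly independent over $\mathbb R(X)$. Thus every $F_\sigma$ is nonzero, and so is $P=\prod_\sigma F_\sigma$.

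As a formal polynomial in the $u_i$, the product $P$ is invariant under each substitution $u_i\mapsto-u_i$. It thus involves only the squares $u_i^2$, and is a polynomial in $X$. Giving $X$ weight 1 and each $u_i$ weight $1/2$ shows that its degree is at most $B(5s+s/2)=BK/2$. Hence $X^K$ divides at most $B/2$ of the $F_\sigma$. Each of the others contributes a nonzero coordinate. □

Now fix a constant $d\ge2$, and let $A_d=\mathbb R[X_1,\dots,X_d]/(X_1^K,\dots,X_d^K)$. The algebra of functions $Q^d\to A_d$ is the $d$-th tensor power of $A^Q$ over $\mathbb R$, and we identify it with $\mathbb R^{\Lambda^d}$.

For $y:Q^d\to\mathbb R$, define $\mathrm{Enc}(y)$ by applying $E$ along each of the $d$ blocks of coordinates, using $X_j$ for block $j$. The image of $\mathrm{Enc}$ is $\mathcal C_0^{\otimes d}$, the constant terms of $\mathrm{Enc}(y)$ are the entries of $y$, and $\mathrm{Enc}$ commutes with coordinate flips. By Lemma 3 i), applied to pure tensors, a product of at most six encodings lies in $\mathcal C_{5s}^{\otimes d}$.

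### 3.2 Testing on planes

Call $W:\Lambda^\ell\to\mathbb R^v$ a *codeword* if each of its $v$ components lies in $\mathcal C_0^{\otimes\ell}$. Equivalently, each component belongs to $\mathcal C_0$ on every line. Here lines, planes and hyperplanes are axis-parallel. Distinct codewords differ on at least a fraction $\delta_0^\ell$ of the points.

The next lemma is the tensor test of Ben-Sasson and Sudan [8], with Viderman's argument [31]. We include the proof because we work over the reals.

**Lemma 4.** *If $W:\Lambda^d\to\mathbb R^v$ is a codeword on all but a fraction $\beta$ of the planes, then $W$ agrees with a codeword outside a fraction $\tilde O(\beta)$ of $\Lambda^d$.*

*Proof.* Consider a word $W$ in dimension $\ell\ge3$. For each hyperplane $P$, let $W_P$ be a codeword on $P$ nearest to $W$ in Hamming distance. Let $\rho$ be the average of these relative distances.

Call a point *bad* if some $W_P$ differs from $W$ there. At most a fraction $\ell\rho$ of the points are bad. Call a hyperplane *heavy* if at least a fraction $\delta_0^{\ell-1}/2$ of its points are bad. In each direction, at most a fraction $2\ell\rho\delta_0^{1-\ell}$ of the hyperplanes are heavy.

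Suppose that $W_P$ and $W_{P'}$ disagree somewhere on $P\cap P'$. They then disagree at $\delta_0|\Lambda|$ or more points of some line in $P\cap P'$. At each such point, take the hyperplane $P''$ orthogonal to the line. The word $W_{P''}$ disagrees there with $W_P$ or with $W_{P'}$. So one of the two, say $W_P$, disagrees with $W_{P''}$ for at least $\delta_0|\Lambda|/2$ parallel hyperplanes $P''$. Each of these intersections $P\cap P''$ contains at least $(\delta_0|\Lambda|)^{\ell-2}$ bad points. Hence $P$ is heavy.

Delete all heavy hyperplanes. On the remaining box, the words $W_P$ are consistent and define a word in the tensor product of the punctured codes. This word extends to a codeword on $\Lambda^\ell$, because a tensor product of surjective maps is surjective. The extension agrees with $W$ at every point of the box that is not bad. Its relative distance from $W$ is thus at most
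$$\ell\rho+2\ell^2\rho\delta_0^{1-\ell}=\tilde O(\rho).$$
Apply this bound for $\ell=d,d-1,\dots,3$, and note that the average distance on planes is at most $\beta$. □

### 3.3 Storing few values

A triangular Kronecker product becomes sparse when the rows and columns of unusual Hamming weight are removed. This observation underlies the non-rigidity results of [1, 21]. We use it as follows.

**Lemma 5.** *Fix $0<\eta\le1/4$. One can compute, in time polynomial in $B$, linear forms $L_\lambda(y,h)$ for $\lambda\in\Lambda^d$, where $y\in\mathbb R^{Q^d}$ and $h$ has $\tilde O(B^{d-2\eta^2})$ coordinates, such that:*

i) *each form has $\tilde O(B^{1+2dH(2\eta)})$ terms and short integer coefficients;*

ii) *for every $y$ with short integer entries, some $h$ with short integer entries satisfies $L_\lambda(y,h)=\mathrm{Enc}(y)_\lambda$ for all $\lambda$.*

*Proof.* By (1), $\mathrm{Enc}$ is computed in $2d$ stages, each acting on one block. In a stage acting on block $j$, the new value at $\tau\in Q^d$ is an $A_d$-linear combination of old values at points $\tau'$ that agree with $\tau$ outside block $j$. Depending on the stage, either all these points satisfy $\tau'\le\tau$ coordinatewise, or all satisfy $\tau'\ge\tau$.

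Mark $\tau$ if one of its blocks has Hamming weight outside $[(1/2-\eta)s,(1/2+\eta)s]$. By Hoeffding's inequality, at most $2dB^{d-2\eta^2}$ points are marked. Let $h$ list the coefficients of the values at marked points after every stage. Define the forms stage by stage: at a marked point read $h$, and at an unmarked point take the prescribed linear combination. This gives ii), and all the numbers involved are short.

An unmarked point depends on at most $B$ marked points of the previous stage. It depends on at most $\sum_{i\le2\eta s}\binom si\le B^{H(2\eta)}$ unmarked ones. So the number $u_j$ of stored or input values needed after $j$ stages satisfies $u_0=1$ and $u_j\le B+B^{H(2\eta)}u_{j-1}$. Each value has $K^d=\tilde O(1)$ coefficients, which gives i). □

## 4 Creating a gap in systems of equations

A *simple system of size $N$* consists of at most $N$ equations in real unknowns, each of the form
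$$\alpha\,yy'+\beta_1y+\beta_2y'+\beta_3y''+\beta_4=0.$$
The unknowns $y,y',y''$ need not be distinct, and the coefficients are integers of absolute value at most $N$. We will turn an unsolvable simple system $\Sigma$ into a system in which many equations must fail.

We first lay $\Sigma$ out on a cube. Let $t=(d+1)s$ be the least multiple of $d+1$ with $2^{t-2}\ge N$, so that $B^{d+1}=\Theta(N)$. Assign to each equation its own point $\sigma\in\{0,1\}^t$ with $\sigma_1=\sigma_2=0$. In a table $T_0$, write its three unknowns at $\sigma$, $\sigma\oplus e_1$ and $\sigma\oplus e_2$. Write its coefficients at position $\sigma$ of tables $\alpha,\beta_1,\dots,\beta_4$. All other entries are zero.

Let $\pi$ be a permutation of $\{0,1\}^t$ that cycles through the occurrences of each unknown and fixes the other points. By Beneš routing [6], one can write, in time polynomial in $N$,
$$\pi=\pi_1\circ\cdots\circ\pi_{2t-1},\qquad \pi_r(\sigma)=\sigma\oplus w_r(\sigma)e_{i_r},\quad w_r(\sigma)\in\{0,1\}.$$
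Put $T_r=T_{r-1}\circ\pi_r$ for $1\le r\le2t-2$. We call $T_0,\dots,T_{2t-2}$ the *variable tables*, and use $T_{2t-1}$ as another name for $T_0$. Define
$$\begin{aligned}\Psi_\sigma={}&\big(\alpha(\sigma)T_0(\sigma)T_0(\sigma\oplus e_1)+\beta_1(\sigma)T_0(\sigma)+\beta_2(\sigma)T_0(\sigma\oplus e_1)+\beta_3(\sigma)T_0(\sigma\oplus e_2)+\beta_4(\sigma)\big)^2\\&+\sum_{r=1}^{2t-1}\big(T_r(\sigma)-(1-w_r(\sigma))T_{r-1}(\sigma)-w_r(\sigma)T_{r-1}(\sigma\oplus e_{i_r})\big)^2.\end{aligned}$$

A solution of $\Sigma$ gives $\sum_\sigma\Psi_\sigma=0$. Conversely, suppose that the variable tables are filled with arbitrary reals and that $\sum_\sigma\Psi_\sigma=0$. Every square then vanishes, so $T_0=T_0\circ\pi$, and $T_0$ defines a solution of $\Sigma$.

Write $\sigma=(\xi,\tau)\in Q\times Q^d$. Each table has $B$ *slices*, one for each $\xi$. Encode every slice of every table by $\mathrm{Enc}$, and put
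$$G(\tau)=\sum_{\xi\in Q}\Psi_{(\xi,\tau)}(\text{encoded tables})\in A_d.\tag{2}$$
Since $\Psi$ has degree at most six in all the tables together, $G\in\mathcal C_{5s}^{\otimes d}$. The sum over $\xi$ makes $G$ small enough to be stored.

View $G$ as a function on $\Lambda^d$. Define $G_d=G$ and
$$G_{j-1}(\lambda_1,\dots,\lambda_{j-1})=\sum_{q\in Q}G_j(\lambda_1,\dots,\lambda_{j-1},(q,0)).\tag{3}$$
Each word $G_j(\lambda_1,\dots,\lambda_{j-1},\cdot)$ is a sum of lines of $G$, so it lies in $\mathcal C_{5s}$. The number $G_0$ is the sum of the constant terms of $G$, which is $\sum_\sigma\Psi_\sigma$ for the unencoded tables.

**Algorithm 3.** Given $c>0$, fix $d\ge2$ and a rational $0<\eta\le1/4$ with $9/(d+1)+8H(2\eta)<c$. Lay out $\Sigma$ as above.

For each slice of each variable table, introduce a new vector $h$, and call the resulting forms of Lemma 5 the *virtual encoding* of the slice. Let $\tilde G$ be given by (2), with virtual encodings for the variable tables and true encodings for the other tables. Introduce unknowns $\Gamma_j(\lambda_1,\dots,\lambda_j)$ for $1\le j\le d$, and put $\Gamma_0=0$.

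For each $\lambda\in\Lambda^d$, consider the following linear conditions.

a) On every plane through $\lambda$, all the virtual encodings are codewords.

b) For $j=1,\dots,d$, the word $\Gamma_j(\lambda_1,\dots,\lambda_{j-1},\cdot)$ lies in $\mathcal C_{5s}$, and (3) holds at $(\lambda_1,\dots,\lambda_{j-1})$ with $\Gamma$ in place of $G$.

Output two equations for $\lambda$. The first sets to zero the sum of the squares of the linear forms expressing a) and b). The second is $\Gamma_d(\lambda)=\tilde G(\lambda)$. Call the resulting system $\Sigma'$. ■

**Proposition 1.** *For every $c>0$, Algorithm 3 runs in polynomial time, and there is $\gamma_0>0$ such that:*

i) *$\Sigma'$ has at most $N^{1-\gamma_0}$ equations and at most $N^{1-\gamma_0}$ new unknowns. Each equation has degree at most 4, at most $N^c$ monomials, and short integer coefficients.*

ii) *Every solution of $\Sigma$ in short integers extends to a solution of $\Sigma'$ in short integers.*

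iii) *If $\Sigma$ has no real solution, then every real vector violates a fraction at least $1/\tilde O(1)$ of the equations of $\Sigma'$.*

*Proof.* There are $\tilde O(B^d)$ equations and $\tilde O(B^{d+1-2\eta^2})$ new unknowns, so we may take $\gamma_0=\eta^2/(d+1)$.

Let $u=\tilde O(B^{1+2dH(2\eta)})$ be the bound of Lemma 5 i). By Lemma 3 ii), conditions a) and b) consist of $\tilde O(B^3)$ forms with $\tilde O(Bu)$ terms each. The polynomial $\tilde G(\lambda)$ has degree at most 4 and $\tilde O(Bu^4)$ monomials. Every equation therefore has
$$\tilde O(B^5u^4)=\tilde O(B^{9+8dH(2\eta)})\le N^c$$
monomials. Each coefficient is a sum of polynomially many products of boundedly many short integers. This proves i) and the bound on the running time.

For ii), choose the vectors $h$ by Lemma 5 and put $\Gamma_j=G_j$.

For iii), fix real values for all unknowns. Let $\beta$ be the fraction of points $\lambda$ at which one of the two equations fails. Apply Lemma 4 to the tuple of all virtual encodings. It gives real variable tables whose encodings all agree with the virtual ones outside a common fraction $\tilde O(\beta)$ of $\Lambda^d$. Let $G$ and $G_j$ refer to these tables. As $\Sigma$ has no solution, $G_0\ne0=\Gamma_0$.

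The value (2) at $\tau$ depends only on the $K^d$ positions above $\tau$ and above each of its $ds$ neighbours in the cube. Hence $\tilde G$ and $G$ differ on a fraction $\tilde O(\beta)$ of $\Lambda^d$.

Choose $\lambda$ uniformly. Let $\mathcal A_j$ be the event that b) fails for some index at most $j$, or that $\Gamma_j(\lambda_1,\dots,\lambda_j)\ne G_j(\lambda_1,\dots,\lambda_j)$. The event $\mathcal A_0$ is certain.

Fix $\lambda_1,\dots,\lambda_{j-1}$ for which $\mathcal A_{j-1}$ holds. If b) fails for an index at most $j$, then $\mathcal A_j$ holds. Otherwise, $\Gamma_j(\lambda_1,\dots,\lambda_{j-1},\cdot)$ and $G_j(\lambda_1,\dots,\lambda_{j-1},\cdot)$ are words of $\mathcal C_{5s}$ with different sums (3). By Lemma 3 iii), they differ at $\lambda_j$ with probability at least $\delta_0$. Consequently,
$$\delta_0^d\le\Pr[\mathcal A_d]\le\beta+\Pr[\tilde G(\lambda)\ne G(\lambda)]=\tilde O(\beta).$$
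At least a fraction $\beta/2$ of the equations fail, which proves iii). □

## 5 Turning equations into clauses

The simple system that describes a MAX SAT instance may have far more than $n$ unknowns. Almost all of them, however, can be replaced by short sums of conjunctions. Since Proposition 1 iii) holds for every real vector, such a substitution preserves the gap. The remaining obstacle is that short coefficients may still be much larger than $n^c$. We remove them by adding in binary with explicit carries.

Below, literals and conjunctions take values in $\{0,1\}$, and the empty conjunction is 1.

**Algorithm 4.** The input is an instance $\varphi$ of length at most $n^{1+\gamma}$ and an integer $0\le k\le m$. Put $c_1=c/14$ and $\omega=\lceil n^{c_1}\rceil$.

i) Form the following simple system $\Sigma$. For each variable $x_i$, write $x_i^2=x_i$. Write $r_0=0$, and for the $j$-th clause $\ell_1\vee\dots\vee\ell_w$ write
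$$q_{j,0}=1,\qquad q_{j,i}=q_{j,i-1}(1-\ell_i)\ \ (1\le i\le w),\qquad r_j=r_{j-1}+1-q_{j,w}.$$
Add $z'_i=z_i^2$ and $r_{m+i}=r_{m+i-1}-z'_i$ for $1\le i\le4$, and $r_{m+4}=k$.

ii) Apply Algorithm 3 with parameter $c_1$ and $N=\lceil5n^{1+\gamma}\rceil$.

iii) Keep the $x_i$ as Boolean variables. Make $q_{j,i}$ a new Boolean variable when $i$ is a positive multiple of $\omega$. Write in binary, with $\tilde O(1)$ new Boolean variables each, the unknowns added in step ii), the $z_i$ and $z'_i$, and the $r_j$ with $\omega\mid j$ or $j>m$.

Express each other $q_{j,i}$ as a conjunction, starting from the preceding retained one or from $q_{j,0}=1$. Express each other $r_j$ as the preceding retained one plus fewer than $\omega$ terms $1-q$. Substitute these expressions in $\Sigma'$.

iv) For common bounds $M$ and $g$, each equation now reads $\sum_\mu a_\mu t_\mu=0$, with at most $M$ conjunctions $t_\mu$ and integers $|a_\mu|<2^g$. Expand the $|a_\mu|$ in binary, so that the left side becomes $\sum_{i<g}2^iS_i$, where $S_i$ is a sum of at most $M$ terms $\pm t_\mu$.

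For each equation, introduce carries $\kappa_1,\dots,\kappa_{g-1}$, written in binary with just enough new variables to cover $[-M,M]$. Put $\kappa_0=\kappa_g=0$ and
$$\Pi=\sum_{\text{equations}}\ \sum_{i<g}(S_i+\kappa_i-2\kappa_{i+1})^2.$$

v) Expand $\Pi$ as a constant plus a sum, with repetitions, of terms $\pm t$, where $t$ is a nonempty consistent conjunction. Remove the minus signs by the identity
$$-\ell_1\cdots\ell_w=-1+\sum_{i=1}^w\ell_1\cdots\ell_{i-1}(1-\ell_i).$$
Let $\varphi'$ consist of the negations of the resulting conjunctions. Every assignment then satisfies $k'-\Pi$ clauses of $\varphi'$, for a known integer $k'$. Output $\varphi'$ and $k'$. ■

**Theorem 1.** *For every rational $0<c\le1$ there is $\gamma>0$ such that, on instances of length at most $n^{1+\gamma}$, Algorithm 4 runs in deterministic polynomial time, adds at most $n^{1-\gamma}$ variables, and multiplies the width by at most 8. Moreover,*
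$$\mathrm{opt}(\varphi)\ge k\ \Longrightarrow\ \mathrm{opt}(\varphi')=k',\qquad \mathrm{opt}(\varphi)<k\ \Longrightarrow\ \mathrm{opt}(\varphi')<(1-n^{-c})k'.$$

*Proof.* Let $\gamma_0$ be given by Proposition 1 for $c_1$, and put $\gamma=\min(\gamma_0,c_1)/3$. The system $\Sigma$ has at most $n+3n^{1+\gamma}+10\le N$ equations. Let $R$ be the number of equations of $\Sigma'$.

We first bound the sizes. Since $g=\tilde O(1)$, the number of new Boolean variables is
$$\tilde O(N^{1-\gamma_0}+n^{1+\gamma}/\omega)=\tilde O(n^{1-2\gamma})\le n^{1-\gamma}.$$
Step iii) replaces each unknown by a combination of $\tilde O(\omega)$ conjunctions. Each has at most $\omega$ literals, and no more literals than the width of $\varphi$. The equations have degree at most 4, so
$$M=\tilde O(N^{c_1}\omega^4)=\tilde O(n^{6c_1}).$$
Each term of $\Pi$ is a product of at most eight such conjunctions or carry bits. This proves the claim about the width, and shows that the terms have at most $8\omega$ literals.

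Each square in $\Pi$ expands into $O(M^2)$ signed conjunctions. Thus both the number of clauses of $\varphi'$ and the maximum of $\Pi$ are $\tilde O(RM^2\omega)$. It follows that $k'\le\tilde O(Rn^{13c_1})$ and that the running time is polynomial.

Suppose that $\mathrm{opt}(\varphi)\ge k$. By the four-square theorem, $\Sigma$ has an integer solution with entries at most $N$ in absolute value. It extends to $\Sigma'$ by Proposition 1 ii), and it is represented by an assignment of the variables of step iii).

For each equation, put $\kappa_i=2^{-i}\sum_{j<i}2^jS_j$. This is an integer because $\sum_j2^jS_j=0$, and $|\kappa_i|\le M$. With these carries $\Pi=0$, so $\mathrm{opt}(\varphi')=k'$.

Suppose now that $\mathrm{opt}(\varphi)<k$. Then $\Sigma$ has no real solution, so every Boolean assignment violates at least $R/\tilde O(1)$ equations of $\Sigma'$. Since
$$\sum_i2^i(S_i+\kappa_i-2\kappa_{i+1})=\sum_i2^iS_i,$$
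each violated equation contributes at least 1 to $\Pi$, whatever the carries are. Hence $\Pi\ge R/\tilde O(1)>n^{-14c_1}k'=n^{-c}k'$ for every assignment. □

Because the reduction adds only $o(n)$ variables, it preserves the base of the running time.

**Theorem 2.** *For every $a\ge1$, the following statements are equivalent for randomized algorithms.*

i) *For some $c>0$, MAX SAT can be approximated within $1-n^{-c}$ in time $O^*(a^n2^{o(n)})$.*

ii) *For some $\gamma>0$, instances of MAX SAT with at most $n^{1+\gamma}$ clauses can be solved exactly in time $a^n2^{o(n)}$.*

*The implication from* i) *to* ii) *also holds for deterministic algorithms.*

*Proof.* If ii) holds, use Algorithm 1 with $\varepsilon=n^{-\gamma/3}$.

Assume i). By decreasing $c$, we may take it rational and at most 1. Let $\gamma_1$ be given by Theorem 1 and put $\gamma=\gamma_1/2$. Given an instance with at most $n^{1+\gamma}$ clauses, run Algorithm 2 with $w=\lfloor n^\gamma\rfloor$. The tree has at most $(n+1)m^{n/w}=2^{o(n)}$ nodes. Each truncated instance has length at most $n^{1+\gamma_1}$, and we regard it as an instance on all $n$ variables.

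For each truncated instance and each target $k$, run Algorithm 4 and then the approximation algorithm. The returned assignment satisfies at least $(1-n^{-c})k'$ clauses exactly when the target $k$ is attainable. A randomized call is repeated $O(n)$ times, keeping the best assignment, so that all calls succeed with high probability. Lemma 2 now gives the optimum. An optimal assignment is found by fixing the variables one at a time. □

## 6 Reducing the number of clauses

We now pass from $n^{1+\gamma}$ clauses to any polynomial number, for the decision problem SAT. Restricting a formula to a small constant fraction of its variables brings its width down to $k=\kappa\log n$, with $\kappa$ as small as we wish. The sparsification lemma [10, 20] would then leave $k^{O(k)}n$ clauses, which is too many. We need a bound of the form $2^{O(k)}n$, up to logarithmic factors.

The proof below uses the count of minimal fragments from [23, 28]. The way small subsets of a solution are used is borrowed from the container method (see [11]).

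Let $V$ be a set of $N\ge2$ points, and let $\mathcal D$ be a hereditary family of subsets of $V$. To *scan* a sequence of points from $R\in\mathcal D$ is to add each point in turn to $R$, provided that the result stays in $\mathcal D$. We use the following property.

> (P) Suppose that a scan ends in $R^*$ and that $R^*\cup T\in\mathcal D$. If points of $T$ are inserted anywhere in the sequence, then the current set is at every moment the old current set together with the inserted points seen so far.

Indeed, the inserted points and the previously accepted points are accepted because they lie in $R^*\cup T$. The previously rejected points are rejected again by heredity.

An *$R$-cover* of a family $\mathcal E$ is a family of sets $F$, all satisfying $F\cup R\notin\mathcal D$, such that every member of $\mathcal E$ contains one of them. It remains a cover when $R$ grows.

**Lemma 6.** *For every $0<p<1$ there is a random sequence $S_p$ of points, of expected length at most $4pN$, with the following property. Let $\mathcal D$ be hereditary, let $R\in\mathcal D$, and let $k$ be a power of 2. Let $\mathcal E$ be a family of sets $F$ with $|F|\le k$ and $F\cup R\notin\mathcal D$. If the scan of $S_p$ from $R$ ends in $R^*$, then a smallest $R^*$-cover of $\mathcal E$ has expected size at most $N(6^4/p)^{2k}$.*

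*Proof.* If $p\le1/N$, take the empty sequence, since $|\mathcal E|\le N^k\le p^{-k}$. Otherwise, define recursively
$$S_p=(S^1,\ W,\ S^2,\ W',\ S^3).$$
The five parts are independent. Each $S^i$ is a copy of $S_{p/6}$. Each of $W,W'$ contains every point independently with probability $p$, and is listed in a fixed order. The expected length is at most $3\cdot4(p/6)N+2pN=4pN$.

We use induction on the depth of this recursion. The case $k=1$ is trivial, so let $k\ge2$. Let $R_1,\dots,R_5$ be the sets reached after the five parts. Ties between smallest covers are broken by a fixed rule. Put
$$\mu=N(6^5/p)^{2k},\qquad\mu'=N(6^5/p)^k,\qquad\theta=\sqrt{\mu'/\mu}.$$

By induction, a smallest $R_1$-cover $\mathcal E_1$ of $\mathcal E$ has expected size at most $\mu$. Its members have at most $k$ points, and it suffices to cover them. Condition on $S^1$, and split each $F\in\mathcal E_1$ into parts $F'$ and $F''$ of size at most $k/2$.

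*Assigning labels.* Let $\mathcal Z$ be a smallest $R_3$-cover of $\{F'':F\in\mathcal E_1,\ F'\subseteq R_2\}$. By induction, its expected size is at most $\mu'$. Therefore the list
$$\mathcal L=\{L:\Pr[L\in\mathcal Z]\ge\theta\}$$
has at most $\mu'/\theta$ members. A *label* of $F$ is a set $L\in\mathcal L\cup\{\emptyset\}$ such that $L\subseteq F''$ and $F'\cup L\cup R_3\notin\mathcal D$.

Suppose that $F$ has no label, so that in particular $F'\cup R_3\in\mathcal D$. By (P), replacing $W$ by $W\cup F'$ turns $R_2,R_3$ into $R_2\cup F',R_3\cup F'$. In this modified run, $\mathcal Z$ contains some $L\subseteq F''$ with $L\cup F'\cup R_3\notin\mathcal D$. As $F$ has no label, $L\notin\mathcal L$.

The modified run is distributed as the original run conditioned on $F'\subseteq W$, an event of probability at least $p^{k/2}$. There are at most $2^{k/2}$ choices for $L$. Hence $F$ has no label with probability at most $(2/p)^{k/2}\theta$. We put the unlabelled sets themselves in the final cover, and choose one label for each other set.

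*Merging sets with the same label.* Condition also on $W$ and $S^2$, and fix $L\in\mathcal L$. Consider the sets $F'\setminus R_4$, where $F$ has label $L$. Call such a set $T$ a *fragment* if it is inclusion-minimal among them and $T\cup R_4\in\mathcal D$. A fragment is disjoint from $W'$, since any of its points would have been accepted.

By (P), scanning $U=W'\cup T$ instead of $W'$ gives $R_4\cup T$. Let $F_U$ be the first set with label $L$ such that $F_U'\subseteq R_4\cup T$. This set is determined by $U$. Minimality of $T$ gives $F_U'\setminus R_4=T$, so $T\subseteq F_U'$. The expected number of fragments is therefore at most
$$\sum_U\Pr[W'=U]\sum_{T\subseteq F'_U}\Big(\frac{1-p}p\Big)^{|T|}\le p^{-k/2}.$$

Put $T\cup L$ in the final cover for each fragment $T$. By the definition of a label, $T\cup L\cup R_4\notin\mathcal D$. These sets cover every $F$ with label $L$ for which $F'\cup R_4\in\mathcal D$.

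*Covering the rest.* Every remaining $F$, including those with the empty label, satisfies $F'\cup R_4\notin\mathcal D$. By induction, these sets $F'$ have an $R_5$-cover of expected size at most $\mu'$.

Altogether, the expected size of the cover is at most
$$\mu\theta(2/p)^{k/2}+\frac{\mu'}\theta p^{-k/2}+\mu'\le3\sqrt{\mu\mu'}\,(2/p)^{k/2}\le N(6^5/p)^{3k/2}(6/p)^{k/2}=N(6^4/p)^{2k}.\qquad\square$$

**Algorithm 5.** Given a formula with $n$ variables, let $V$ be the set of its $2n$ literals. Let $\mathcal E$ contain, for each clause, the set of negations of its literals. Initially, $\mathcal D$ consists of the sets that contain no member of $\mathcal E$. Repeat the following until $\mathcal D$ is empty.

a) For every $R\in\mathcal D$ with $|R|\le24pn$, compute an $R$-cover of $\mathcal E$ by the greedy set cover algorithm, using the subsets of members of $\mathcal E$ as candidates.

b) Select the $R$ with the smallest computed cover. Output the formula that has a clause $\bigvee_{\ell\in F}\neg\ell$ for each $F$ in this cover.

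c) Delete $R$ and all its supersets from $\mathcal D$. ■

**Lemma 7.** *For every $\delta>0$ there are constants $p>0$ and $D$ such that, on formulas of width at most $k$, Algorithm 5 runs in time $2^{\delta n}(nm2^k)^{O(1)}$. Each output has at most $D^kn\log(2m)$ clauses, and the disjunction of the outputs is equivalent to the input.*

*Proof.* Choose $p<1/24$ with $6H(12p)\le\delta$. There are at most $P=2^{2H(12p)n}$ sets of size at most $24pn$, hence at most $P$ rounds. Represent $\mathcal D$ by $\mathcal E$ and the list of selected sets. The running time is then $P^3(nm2^k)^{O(1)}$.

Round $k$ up to a power of 2 and apply Lemma 6, scanning from the empty set. By Markov's inequality, applied to the length of the sequence and to the size of the cover, in every round some $R$ of size at most $24pn$ has a cover of size at most $6n(6^4/p)^{4k}$. The greedy algorithm loses a factor at most $1+\ln m$.

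Every input clause contains a clause of each output, so each output implies the input. Conversely, let $I$ be the set of true literals of a satisfying assignment. Consider the first round in which the selected $R$ is contained in $I$. Such a round exists because the last round selects $\emptyset$. At the start of this round $I\in\mathcal D$. Every $F$ in the cover has $F\cup R\notin\mathcal D$, so $F\not\subseteq I$. Thus the assignment satisfies the output of this round. □

**Theorem 3.** *Suppose that, for some $c>0$ and $0<\delta<1$, MAX SAT can be approximated within $1-n^{-c}$ in time $O^*(2^{(1-\delta)n})$. Then for every $b\ge1$ there is $\delta_b>0$ such that SAT with at most $n^b$ clauses can be decided in time $O(2^{(1-\delta_b)n})$. The resulting algorithm is deterministic if the approximation algorithm is.*

*Proof.* Take $\gamma$ from Theorem 2, and take $D$ from Lemma 7 with parameter $\delta/2$. Choose $\kappa>0$ with $\kappa\log D\le\gamma/2$. Together, these two results decide formulas with $\nu$ variables, polynomially many clauses and width at most $\kappa\log\nu$ in time $O(2^{(1-\delta/3)\nu})$. In the randomized case, repetition makes the error exponentially small.

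Given a formula with $m\le n^b$ clauses, run Algorithm 2 with $w=\lceil2b\log n\rceil$, and discard the nodes at which a clause is already false. By Lemma 2, it suffices to decide the remaining truncated instances. There are at most $2^{jw/2}$ nodes of depth $j$, each with $n_j=n-jw$ free variables. Exhaustive search at all nodes with $n_j<n/2$ takes total time $O^*(2^{3n/4})$.

For the other nodes, fix $\eta>0$ with $2\eta\le2^{-8b/\kappa}$ and $H(\eta)\le1/4$, and put $\nu=\lfloor\eta n\rfloor$. A random set $Y$ of $\nu$ free variables meets some truncated clause in more than $\kappa\log\nu$ variables with probability at most
$$m\,2^w(2\eta)^{(\kappa/2)\log n}\le2n^{3b}n^{-4b}<1.$$
So a set $Y$ for which this does not happen exists, and can be found by exhaustive search in time $O^*(2^{n/4})$.

Enumerate the assignments of the free variables outside $Y$, and decide each resulting formula on $Y$ as in the first paragraph. This takes time $O^*(2^{n_j-\delta\nu/3})$ per node. Summing over all nodes gives $O^*(2^{n-\delta\eta n/3})$. □

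## 7 Discussion

Suppose that SAT admits no base below 2 at some fixed polynomial size. Theorem 3 then shows that exhaustive search has the optimal base for every ratio $1-n^{-c}$. By the preprints cited in the introduction, every constant ratio is achievable in subexponential time. The passage from one behaviour to the other must therefore occur at errors $n^{-o(1)}$, and locating it is open.

This assumption on SAT is stronger than the hypothesis of Cygan et al. [13], which remains open [26]. Their hypothesis excludes only a saving that is independent of the polynomial, whereas our $\delta_b$ depends on $b$. Also, the instances produced by Algorithm 4 need not be satisfiable when the answer is yes, so we obtain no lower bound for approximating satisfiable instances.

Repeated clauses are not essential to the hardness results. The instance $\varphi'$ has at most $n^2$ clauses. Add $\lceil\sqrt n\rceil$ variables, give each clause its own set of five of them, and replace the clause by its 32 extensions with literals on these variables. This extends a device from [17, Lemma 2]. It makes all clauses distinct and adds 31 per original clause to the value of every assignment. The bound $k'\le\tilde O(Rn^{13c_1})$ still holds.

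Finally, the lower bounds carry over to MIN SAT, which is also considered in [17]. In step v) of Algorithm 4, expand $-\Pi$ instead of $\Pi$. Every assignment then satisfies $k''+\Pi$ clauses, for a known integer $k''\le\tilde O(Rn^{13c_1})$. The minimum equals $k''$ if $\mathrm{opt}(\varphi)\ge k$, and exceeds $(1+n^{-c})k''$ otherwise. Hence Theorem 3, and the implication from i) to ii) in Theorem 2, also hold when the assumed algorithm approximates MIN SAT within $1+n^{-c}$.

## References

[1] J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. In *Proc. STOC'21*, 2021.

[2] J. Alman, T. M. Chan, and R. Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. In *Proc. SODA'20*, pages 637–649, 2020.

[3] J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

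[4] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proc. STOC'17*, 2017.

[5] B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. In *Proc. FOCS'17*, 2017.

[6] V. E. Beneš. *Mathematical theory of connecting networks and telephone traffic.* Academic Press, 1965.

[7] E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir, and H. Stichtenoth. Constant rate PCPs for circuit-SAT with sublinear query complexity. *J. ACM*, 63(4), 2016.

[8] E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures Algorithms*, 28(4), 2006.

[9] H. Buhrman, S. Gharibian, Z. Landau, F. Le Gall, N. Schuch, and S. Tamaki. A simpler exponential-time approximation algorithm for MAX-$k$-SAT. arXiv:2510.18164, 2025.

[10] C. Calabro, R. Impagliazzo, and R. Paturi. A duality between clause width and clause density for SAT. In *Proc. CCC'06*, 2006.

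[11] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.

[12] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[13] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 12(3), 2016.

[14] E. Dantsin, M. Gavrilovich, E. A. Hirsch, and B. Konev. MAX SAT approximation beyond the limits of polynomial-time approximation. *Ann. Pure Appl. Logic*, 113:81–94, 2002.

[15] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[16] Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. *Theory Comput.*, 16, 2020.

[17] B. Escoffier, V. Th. Paschos, and E. Tourniaire. Approximating MAX SAT by moderately exponential algorithms. Cahier du LAMSADE 304, 2011. Extended version in *Theoret. Comput. Sci.*, 560:147–157, 2014.

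[18] W. Gay and F. G. Jeronimo. Constant-query PCPs of length $O(n\log n)$ for Circuit-SAT via code-to-PCP holography. arXiv:2611.37771, 2026.

[19] E. A. Hirsch. Worst-case study of local search for MAX-$k$-SAT. *Discrete Appl. Math.*, 130(2):173–184, 2003.

[20] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63(4):512–530, 2001.

[21] B. Kivva. Improved upper bounds for the rigidity of Kronecker products. In *Proc. MFCS'21*, 2021.

[22] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[23] S. Lovett, K. Wu, and J. Zhang. Decision list compression by mild random restrictions. In *Proc. STOC'20*, 2020.

[24] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868, 1992.

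[25] O. Meir. Combinatorial PCPs with short proofs. In *Proc. CCC'12*, 2012.

[26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[27] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

[28] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37, 2024.

[29] N. Ron-Zewi and R. D. Rothblum. Local proofs approaching the witness length. In *Proc. FOCS'20*, 2020.

[30] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms*, 54(1):40–44, 2005.

[31] M. Viderman. A combination of testability and decodability by tensor products. *Random Structures Algorithms*, 46(3), 2015.
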